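# Inverse Cubic Law for Aggregated Returns of Multiscale Complex Systems in the Large-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volatility background of a multivariate time series is often measured by rotating the returns into the eigenbasis of their empirical correlation matrix, normalizing them, and pooling them. We ask what this procedure yields when the returns obey matrix H theory exactly, so that they are Gaussian vectors multiplied by a common random volatility. The dimension $p$ and the length $T$ grow with $p/T\to q\in(0,1)$, and the spectrum of the true correlation matrix converges to a law compactly supported in $(0,\infty)$. We prove that the pooled distribution converges and that its limit has tail exponent three. This holds for every unbounded background satisfying smoothness and tail-regularity conditions, with no moment assumption. For the Wishart class with $N$ scales, whose returns have stretched-exponential tails, the limiting tail is $\mathcal AN/(x^3\ln x)$ with an explicit constant $\mathcal A$. For the inverse-Wishart class it is $\mathcal A/[(1+\beta)x^3]$, whatever the exponent of the returns. The limit $T\to\infty$ is taken before $x\to\infty$.

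## I. Introduction

Many complex systems produce signals that are locally Gaussian, with a variance that itself fluctuates. Matrix H theory models this background by a cascade of $N$ Wishart or inverse-Wishart matrices. De Moraes, Macêdo, Vasconcelos and Ospina [1] derived the resulting eigenvalue density of the empirical correlation matrix and compared it with S&P 500 data.

To select the background, they used the *aggregated returns*. The data are projected on the eigenvectors of their own correlation matrix, scaled to unit variance, and merged into one series. This method was developed by Schmitt *et al.* [2] and is also used to measure tail exponents [3]. The aggregated series is then fitted with the one-dimensional marginal of the model. In Ref. [1], this route gave the shape parameter $\beta\approx9.57$, whereas the eigenvalues gave $\beta\approx1.13$.

The eigenvectors, however, depend on the returns being projected. It is therefore natural to ask what distribution the model itself predicts for the aggregated returns when $p/T$ is not small.

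This is a question about eigenvector entries. For sample covariance matrices, Ledoit and Péché [4] computed their mean squares. Ding, Li and Yang [5] proved that they are asymptotically Gaussian, and Lin and Pan [6] obtained convergence rates for eigenvector overlaps. These theorems assume a bounded population spectrum. In our problem that means a bounded background, which excludes both classes of H theory. Related Gaussian laws with Lorentzian variance profiles are known for deformed Wigner matrices [7,8], and Truong and Ossipov [9] computed eigenvector moments at fixed energy for multiplicative deformations. For unbounded backgrounds, the tail of the *eigenvalue* density is known to follow that of the background [1,10].

We show that the aggregated returns behave differently. Under hypotheses (H1)–(H3) below, which cover both classes, their limiting distribution has tail exponent three. Aggregation turns stretched-exponential tails into a power law, and it turns infinite-variance tails into a power law with the same exponent. To our knowledge, this law has not been noticed before. As a first step, we prove a Gaussian-mixture limit of the type found in Ref. [5], for unbounded backgrounds and correlated assets.

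Section II fixes the model, and Sec. III derives the limiting distribution and its tail. Section IV treats the moving-window estimate of the background. Sections V and VI contain the discussion and conclusions. Two appendices complete the proofs.

## II. Matrix H theory and aggregated returns: Brief review

### A. The two classes

As explained in Ref. [1], the returns of matrix H theory can be sampled as

$$r_t=\sqrt{\varepsilon_t}\,\Sigma_0^{1/2}\eta_t,\qquad t=1,\dots,T, \tag{1}$$

where the $\eta_t$ are independent standard Gaussian vectors in $\mathbb R^p$. We refer to $t$ as a day. Let $\gamma_a$ denote independent gamma variables of shape $a$, and let $\beta_j>0$. The backgrounds $\varepsilon_t$ are independent copies of

$$\varepsilon=\varepsilon_0\prod_{j=1}^N\frac{\gamma_{\beta_j}}{\beta_j}\quad\text{(Wishart)},\qquad \varepsilon=\varepsilon_0\prod_{j=1}^N\frac{\beta_j}{\gamma_{\beta_j+1}}\quad\text{(inverse Wishart)}. \tag{2}$$

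Up to scale, any fixed projection of $r_t$ has the distribution $P_N$ of $\sqrt\varepsilon Z$, with $Z$ standard Gaussian.

### B. Aggregated returns

As in Ref. [1], the empirical correlation matrix is $C=T^{-1}\sum_tr_tr_t^\top$. If $\lambda_i$ and $u_i$ are its eigenvalues and unit eigenvectors, the aggregated returns are the $pT$ numbers

$$\tilde r_i(t)=\lambda_i^{-1/2}u_i^\top r_t=\sqrt T\,v_i(t). \tag{3}$$

Here $v_i$ is a unit eigenvector, with eigenvalue $\lambda_i$, of the $T\times T$ matrix $\Gamma_{st}=r_s^\top r_t/T$.

### C. Hypotheses

We study model (1) under the following conditions.

**(H1)** $p/T\to q\in(0,1)$. The matrix $\Sigma_0$ is deterministic and positive definite. Its eigenvalue distribution converges weakly to a law $\nu$ with compact support in $(0,\infty)$.

**(H2)** The positive sequence $(\varepsilon_t)$ is independent of $(\eta_t)$, and its empirical distribution almost surely converges weakly to a density $f$. The density $h(\ell)=e^\ell f(e^\ell)$ of $\ell=\ln\varepsilon$ is positive and $C^2$ on $\mathbb R$. The functions $h,h',h''$ are bounded, and $h'$ is integrable.

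**(H3)** $h$ is strictly decreasing for large $\ell$. The local tail index

$$\kappa(x)=\frac{\varepsilon f(\varepsilon)}{\int_\varepsilon^\infty f},\qquad\text{evaluated at the large root of }\ \varepsilon f(\varepsilon)=\frac1x, \tag{4}$$

is slowly varying: $\kappa(ax)/\kappa(x)\to1$ as $x\to\infty$ for every $a>0$.

Note that (H1) allows $o(p)$ outliers of any size, such as a market mode, and that (H2) allows volatility clustering. We write $\langle\cdot\rangle$ for averages over $f$, and set

$$m_k=\int\sigma^k\,\nu(d\sigma),\qquad q_e=q\,m_1^2/m_2 .$$

The symbol $\lesssim$ denotes inequality up to a constant factor.

## III. Distribution of aggregated returns

### A. Resolvent and limiting distribution

Choose $[\sigma_-,\sigma_+]\subset(0,\infty)$ with the support of $\nu$ in its interior. Moving the outliers of $\Sigma_0$ into this interval changes $\Gamma$ by a matrix of rank $o(T)$, so it does not affect the limiting spectrum. We make this change whenever we compute resolvents.

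Let $K(z)=(z-C)^{-1}$ for $\operatorname{Im}z>0$. We use the following form of the Marchenko–Pastur law, due to El Karoui (Ref. [11], Theorem 2 and its proof). In probability,

$$p^{-1}\operatorname{Tr}K\to g(z),\qquad T^{-1}\operatorname{Tr}\Sigma_0K\to w(z).$$

Here $g$ is the Stieltjes transform of a probability law $\rho$, the function $w$ is analytic with $\operatorname{Im}w<0$, and

$$M:=q(zg-1)=\Big\langle\frac{\varepsilon w}{1-\varepsilon w}\Big\rangle,\qquad 1=q\int\frac{\sigma\,\nu(d\sigma)}{zw-\sigma M}. \tag{5}$$

For $\Sigma_0=\mathbb 1$ one has $w=qg$, and Eq. (5) is the equation of Ref. [1]. In general, comparing the two traces gives

$$\sigma_-q|\operatorname{Im}g|\le|\operatorname{Im}w|\le\sigma_+q|\operatorname{Im}g|. \tag{6}$$

The support of $\rho$ is bounded away from zero. Indeed, keeping only the days with $\varepsilon_t$ above a small constant bounds $C$ below by a multiple of a Wishart matrix with aspect ratio less than one.

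It is convenient to write $1/w=e^\zeta$, with $\zeta=y+i\vartheta$ and $0<\vartheta<\pi$. Then

$$J:=|\operatorname{Im}M|=\int\Pi_\vartheta(\ell-y)h(\ell)\,d\ell,\qquad \Pi_\vartheta(x)=\frac{\sin\vartheta}{2(\cosh x-\cos\vartheta)}. \tag{7}$$

Since $\int\Pi_\vartheta=\pi-\vartheta$, we have $J\le\pi\|h\|_\infty$. As $M$ is the Stieltjes transform of $q\lambda\rho(d\lambda)$, the law $\rho$ has a density, and on the real axis

$$J(\lambda)=\pi q\lambda\rho(\lambda)\le\pi\|h\|_\infty. \tag{8}$$

Now define the variance profile

$$\Phi(z,\varepsilon)=\frac1\Theta\,\frac{\varepsilon}{|1-\varepsilon w|^2}=\frac{\Pi_\vartheta(\ell-y)}{J},\qquad \Theta=\Big\langle\frac{\varepsilon}{|1-\varepsilon w|^2}\Big\rangle=\frac{J}{|\operatorname{Im}w|}. \tag{9}$$

By Fatou's theorem and Eq. (6), $w$ has a finite nonreal boundary value at $\rho$-almost every $\lambda$. Thus $\Phi(\lambda,\varepsilon)$ is defined there, with $\langle\Phi(\lambda,\cdot)\rangle=1$ and

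$$\lambda/\sigma_+\le\Theta(\lambda)\le\lambda/\sigma_-. \tag{10}$$

For $\Sigma_0=\mathbb 1$, $\Phi$ is the kernel of Ledoit and Péché [4]. Appendix A proves the sum rule

$$q\int\Phi(\lambda,\varepsilon)\rho(\lambda)\,d\lambda\le1\qquad\text{for every }\varepsilon>0, \tag{11}$$

together with the following limit theorem. Let $\lambda$, $\varepsilon$ and $Z$ be independent, with laws $\rho$, $f$ and $\mathcal N(0,1)$. Put

$$R=\sqrt{\Phi(\lambda,\varepsilon)}\,Z,$$

and let $\mathcal P_\lambda$ be the law of $R$ given $\lambda$.

**Theorem 1.** *Assume (H1) and (H2), and let $\mathcal P_i$ be the empirical distribution of $\tilde r_i(1),\dots,\tilde r_i(T)$. The empirical distribution of the pairs $(\lambda_i,\mathcal P_i)$ converges weakly, in probability, to the law of $(\lambda,\mathcal P_\lambda)$. In particular, the distribution of the aggregated returns converges to that of $R$.*

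### B. Tail of the distribution

The background seen after aggregation is therefore $\Phi$, and we now find its tail under (H3). Appendix B shows that $zw(z)$ is bounded in the upper half-plane. It also shows that $y$ is a Lipschitz function of $\ln\lambda$ for large $\lambda$, with

$$\frac{dy}{d\ln\lambda}\to1,\qquad J\sim\pi h(y),\qquad\vartheta\sim\frac{\pi h(y)}{q_e}\qquad(\lambda\to\infty). \tag{12}$$

We fix a large $\lambda_0$ and treat the two sides of $\lambda_0$ separately.

*Eigenvalues above $\lambda_0$.* By Eq. (9), $\Phi>s$ is equivalent to

$$4\sinh^2\frac{\ell-y}2+4\sin^2\frac\vartheta2<\frac{\sin\vartheta}{sJ}. \tag{13}$$

The right side is $O(1/s)$, so Eq. (13) forces $\vartheta$ and $h(y)$ to be $O(s^{-1/2})$. Hence only diverging $\lambda$ contribute as $s\to\infty$, and Eq. (12) applies uniformly.

Introduce

$$d_s=(q_es)^{-1/2},\qquad k_s=q_ed_s/\pi,\qquad\alpha=h(y)/k_s .$$

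Then $\vartheta\sim\alpha d_s$, and the right side of Eq. (13) is asymptotic to $d_s^2$. For large $s$ there is no solution with $\alpha>2$. For $\alpha\le2$, the solutions $\ell$ form an interval centered at $y$, of length $2d_s[\sqrt{(1-\alpha^2)_+}+o(1)]$.

On that interval $h(\ell)=k_s[\alpha+o(1)]$, because $h'$ is integrable and Lipschitz and so tends to zero. Since $d_sk_s=1/(\pi s)$, we get, uniformly for $\alpha\le2$,

$$\Pr(\Phi>s\mid\lambda)=\frac2{\pi s}\Big[\alpha\sqrt{(1-\alpha^2)_+}+o(1)\Big]. \tag{14}$$

By Eqs. (8) and (12), $\rho\,d\lambda\sim h(y)\,dy/q$. For small $k$, let $B(k)$ be the integral of $h$ over the right half-line on which $h\le k$. Definition (4) says that $B(k)=k/\kappa(1/k)$, so $B(\alpha k_s)/B(k_s)\to\alpha$. In other words, the image of $h(y)\,dy/B(k_s)$ under $y\mapsto\alpha$ converges to Lebesgue measure on $[0,2]$. Integrating Eq. (14), with $\int_0^1\alpha\sqrt{1-\alpha^2}\,d\alpha=1/3$, gives

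$$\Pr(\Phi>s,\ \lambda>\lambda_0)\sim\frac{2B(k_s)}{3\pi qs}\sim\frac{2\sqrt{q_e}}{3\pi^2q}\,\frac{s^{-3/2}}{\kappa(\sqrt s)}. \tag{15}$$

*Eigenvalues below $\lambda_0$.* Here $w$ is bounded, and by Eq. (10) $\Theta$ is bounded above and below. Hence $\Phi\lesssim\varepsilon/d^2$, where $d=|1-\varepsilon w|$.

Suppose $d\le1$. Then $|\varepsilon w|\le2$, and $|1-e^{\ell'}w|\le3d$ for every $\ell'\in[\ell-d,\ell]$. Keeping only this range in the average that defines $\Theta$ gives $\Theta\gtrsim\varepsilon d^{-1}\min_{[\ell-1,\ell]}h$. In all cases, therefore,

$$d\gtrsim\min\Big\{1,\ \varepsilon\min_{[\ell-1,\ell]}h\Big\}. \tag{16}$$

Also $d\ge1/2$ for small $\varepsilon$. Thus $\Phi$ is bounded as long as $\varepsilon$ is bounded. For large $\varepsilon$ there are two cases.

If $\langle\varepsilon\rangle=\infty$, Fatou's lemma and the upper bound on $\Theta$ keep $w$ away from zero. Then $d\gtrsim\varepsilon$ for large $\varepsilon$, and $\Phi$ is bounded everywhere.

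If $\langle\varepsilon\rangle<\infty$, the monotonicity of $h$ gives $\varepsilon h(\ell)\to0$. Equation (16) then yields $\Phi\lesssim1/[\varepsilon h(\ell)^2]$ for large $\ell$. For any $\delta>0$ and all large $s$, the event $\Phi>s$ thus requires $\ell$ to be large with $h(\ell)\le\delta s^{-1/2}$. For each such $\ell$, Markov's inequality and Eq. (11) bound its conditional probability by $1/(qs)$. Consequently

$$\Pr(\Phi>s,\ \lambda\le\lambda_0)\le\frac{B(\delta s^{-1/2})}{qs}\sim\frac\delta q\,\frac{s^{-3/2}}{\kappa(\sqrt s)}.$$

Since $\delta$ is arbitrary, Eq. (15) gives the full tail of $\Phi$.

Finally we use Breiman's lemma [12]. If $X\ge0$ has a regularly varying tail of exponent $a$, and an independent $Y\ge0$ has a finite moment of order greater than $a$, then $\Pr(XY>s)\sim\mathbb E Y^a\,\Pr(X>s)$. Take $X=\Phi$, $Y=Z^2$ and $s=x^2$, and recall that $\mathbb E|Z|^3=2\sqrt{2/\pi}$. Together with Theorem 1, this proves our main result.

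**Theorem 2 (inverse cubic law).** *Assume (H1)–(H3). For each $x>0$, the fraction of aggregated returns with $|\tilde r_i(t)|>x$ converges in probability to $\Pr(|R|>x)$. As $x\to\infty$,*

$$\boxed{\ \Pr(|R|>x)\sim\frac{\mathcal A}{\kappa(x)\,x^3},\qquad \mathcal A=\frac{4\sqrt2}{3\pi^{5/2}}\,\frac{m_1}{\sqrt{q\,m_2}}.\ } \tag{17}$$

The exponent has a simple reading. An eigenvector $v_i$ far in the spectral tail lives on the days whose log-background lies within about $\vartheta$ of $y$. By Eq. (12), this width is proportional to the density $h(y)$ of such days. An entry of size $x$ then costs three factors of order $1/x$. The first is the fraction of eigenvectors with $\vartheta\lesssim1/x$, the second is the allowed distance $|\ell-y|$, and the third is the density of days there. The shape of the background enters only the first factor, through $\kappa$.

### C. Hierarchical backgrounds

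In both classes (2), $h$ is a convolution of shifted, possibly reflected, densities proportional to $\exp(a\ell-e^\ell)$. These are positive, log-concave Schwartz functions, and hence so is $h$. This gives (H2) and the monotonicity in (H3). It remains to compute $\kappa$.

#### 1. Wishart class

Put $\omega=\prod_j\beta_j$. The standard expansion of the Meijer $G$ function, quoted in Ref. [1] for equal $\beta_j$, gives $f(\varepsilon)\sim c\,\varepsilon^a\exp[-N(\omega\varepsilon/\varepsilon_0)^{1/N}]$ for some constants $a$ and $c>0$. It follows that $\varepsilon f/\int_\varepsilon^\infty f\sim(\omega\varepsilon/\varepsilon_0)^{1/N}$. At the root of $\varepsilon f=1/x$ this is asymptotic to $(\ln x)/N$, which is slowly varying. Therefore

$$\Pr(|R|>x)\sim\frac{\mathcal AN}{x^3\ln x}. \tag{18}$$

The number of time scales appears as a prefactor, and the $\beta_j$ drop out.

#### 2. Inverse-Wishart class

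By log-concavity, $h(\ell)/\int_\ell^\infty h$ increases to the supremum of those $k$ for which $\langle\varepsilon^k\rangle$ is finite. By Eq. (2), this supremum is $1+\beta$, where $\beta=\min_j\beta_j$. Therefore

$$\Pr(|R|>x)\sim\frac{\mathcal A}{(1+\beta)\,x^3}. \tag{19}$$

Here $N$ drops out. The tail exponent $2+2\beta$ of the original returns survives only in the amplitude.

In both classes $\mathbb E|R|^3=\infty$. By Theorem 1 and truncation, the third absolute sample moment and the sample kurtosis of the aggregated returns diverge in probability. This happens even in the Wishart class, where all moments of the returns are finite.

## IV. Application to background estimation

Reference [1] estimates the background by the sample variance $\varepsilon_L$ of $L$ consecutive aggregated returns, normalized by $1/L$. Assume (H1)–(H3) with i.i.d. $\varepsilon_t$, fix $L\ge2$, and place the $p$ series end to end. Windows that straddle two series form a vanishing fraction.

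Permuting the days changes neither $C$ nor the law of the sample. Given the unordered sample, one window, or two disjoint windows, of the $i$th series are thus drawn from $\mathcal P_i$ without replacement. A second-moment bound shows that the empirical distribution of its windows approaches $\mathcal P_i^{\otimes L}$. By Theorem 1, the histogram of $\varepsilon_L$ converges to the law of the sample variance of $R_1,\dots,R_L$, which are independent with law $\mathcal P_\lambda$ given $\lambda$.

Each $\mathcal P_\lambda$ has unit variance, so Chebyshev's inequality gives

$$\Pr(|R_1|>\delta x,\ |R_2|>\delta x)\le(\delta x)^{-2}\Pr(|R|>\delta x)=o\big(\Pr(|R|>x)\big)$$

for every $\delta>0$. A large $\varepsilon_L$ is therefore produced by a single large entry. Now $\sqrt{\varepsilon_L}$ is a seminorm of the window, equal to $\sqrt{L-1}\,|R_j|/L$ when only $R_j$ is nonzero. Summing over $j$, using Eq. (17) and letting $\delta\to0$, we find for the limiting histogram

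$$\Pr(\varepsilon_L>s)\sim\frac{(L-1)^{3/2}}{L^2}\,\frac{\mathcal A}{\kappa(\sqrt s)\,s^{3/2}}. \tag{20}$$

The exponent $3/2$ is that of an inverse-Wishart background with $\beta=1/2$. It is obtained for either true class, for all $N$ and $\beta_j$, and for every fixed window size.

## V. Discussion

### A. The two values of $\beta$

The two fits of Ref. [1] have different limiting targets even when the model is exact and $\Sigma_0=\mathbb 1$. The eigenvalue histogram converges to the curve fitted there. The aggregated returns do not converge to the corresponding $P_N$ in the Wishart class. In fact, the tail (18) belongs to no $P_N$ of either class. A Wishart $P_N$ has all its moments, and an inverse-Wishart $P_N$ with exponent three has a tail bounded below by a multiple of $x^{-3}$.

We have not derived the particular values $9.57$ and $1.13$, nor a rate of convergence. For the data of Ref. [1], Eq. (3) forces $|\tilde r_i(t)|\le\sqrt T\approx35$, and we do not claim that the asymptotic tail is visible at that size. Our proofs also do not cover a preliminary standardization of each asset by its sample mean and variance.

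### B. The role of the eigenbasis

The power law is caused by the choice of basis. Take $\Sigma_0=\mathbb 1$ and consider the vectors $C^{-1/2}r_t$, which differ from those in Eq. (3) by one rotation. Their lengths are at most $\sqrt T$, and by invariance their directions are uniform. The standard bound on spherical caps shows that each coordinate exceeds $x$ in modulus with probability at most $2e^{-px^2/(2T)}$. The same data thus have sub-Gaussian tails in one whitened basis and an inverse cubic limit in another.

The exponent three is also the one observed for raw stock returns [13]. Theorem 2 does not explain that observation. Nor does it apply to the very long intraday series of Ref. [3], where $p/T$ is close to zero. It does show that, when $p$ and $T$ are comparable, an inverse cubic tail after aggregation need not reflect the tail of the returns.

## VI. Conclusions

Under (H1)–(H3), we have determined the limiting distribution of the aggregated returns and shown that it obeys an inverse cubic law with an explicit amplitude. The exponent is independent of the universality class, the number of scales, the shape parameters, the aspect ratio and the true correlations. A natural open problem is to describe how this law is cut off as $x$ approaches $\sqrt T$.

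## Appendix A: Derivation of the limiting distribution

We condition on $(\varepsilon_t)$ and put $\xi_t=\Sigma_0^{1/2}\eta_t/\sqrt T$, so that $C=\sum_t\varepsilon_t\xi_t\xi_t^\top$. For a compact interval $I\subset(0,\infty)$ of positive length, let $S=\{t\le T:\varepsilon_t\in I\}$ and $n=|S|$. Let $v_{i,S}$ be the restriction of $v_i$ to $S$.

We first find the length of $v_{i,S}$, by a variance estimate in the spirit of quantum ergodicity [14]. We then show that its entries are nearly Gaussian, by the net argument from Milman's proof of Dvoretzky's theorem [15].

### 1. Weight on a group of days

Let $G=(z-\Gamma)^{-1}$ with $z=E+ib$, and let superscripts denote the removal of days. The Sherman–Morrison formula gives, for $s\ne t$,

$$zG_{tt}=\frac1{1-\varepsilon_t\xi_t^\top K^{(t)}\xi_t},\qquad G_{st}=z\,G_{tt}G^{(t)}_{ss}\sqrt{\varepsilon_s\varepsilon_t}\;\xi_s^\top K^{(st)}\xi_t. \tag{A1}$$

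Fix $z$. All resolvents have norm at most $1/b$, and removing a day changes $K$ by rank one. By concentration of Gaussian quadratic forms, $G_{tt}$ and $G^{(s)}_{tt}$ differ from $1/[z(1-\varepsilon_tw)]$ by $o(1)$ in every moment, uniformly for bounded $\varepsilon_t$.

Choosing days with $\varepsilon_t\to\varepsilon$ shows that $1/[z(1-\varepsilon w)]$ is the Stieltjes transform of a measure of mass at most one. Where $\rho>0$, its density is $\Phi J/(\pi\lambda)=q\Phi\rho$. This proves Eq. (11).

**Lemma 1.** *Let $\mu_I(\lambda)=\langle\mathbf 1_I\,\Phi(\lambda,\cdot)\rangle$. The empirical distribution of $(\lambda_i,|v_{i,S}|^2)$ converges in probability to the law of $(\lambda,\mu_I(\lambda))$, jointly for finitely many intervals $I$.*

*Proof.* The variable $\sqrt T\xi_s^\top K^{(st)}\xi_t$ has bounded fourth moment. Hence Eq. (A1) gives, uniformly for bounded $\varepsilon_s$ and $\varepsilon_t$,

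$$T\,\mathbb E|G_{st}|^2=\frac{V_T\Theta^2}{|z|^2}\,\Phi(z,\varepsilon_s)\Phi(z,\varepsilon_t)+o(1), \tag{A2}$$

where $V_T=T^{-1}\mathbb E\operatorname{Tr}\Sigma_0K\Sigma_0K^*$. Since $KK^*=-\operatorname{Im}K/b$, we have $0\le V_T\le\sigma_+|\operatorname{Im}w|/b+o(1)$.

Restrict $E$ to a compact set $\mathcal J\subset(0,\infty)$ and take $b\le1$. The implicit constants below depend only on $\mathcal J$ and the model. From $b|g|^2\le|\operatorname{Im}g|$ and $b\lesssim|\operatorname{Im}g|$ we get

$$J\le qE|\operatorname{Im}g|+qb|g|\lesssim|\operatorname{Im}g|.$$

Thus $\Theta\lesssim1$ by Eq. (6). Splitting at $|\varepsilon w|=1/2$ and using the bound on $zw$ from Appendix B, we also get $\langle|1-\varepsilon w|^{-2}\rangle\le4+2|w|\Theta\lesssim1$.

For $c\in[0,1]$, let $a=\mathbf 1_I-c$ and $A=\operatorname{diag}(a(\varepsilon_t))$. Since $\operatorname{Tr}GAG^*A=\sum_{s,t}a(\varepsilon_s)a(\varepsilon_t)|G_{st}|^2$, we obtain

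$$\limsup_{T\to\infty}\frac bT\,\mathbb E\operatorname{Tr}GAG^*A\lesssim b+J(z)\,\langle a\,\Phi(z,\cdot)\rangle^2. \tag{A3}$$

To apply Eq. (A2) here, first set $a$ to zero above a large cutoff. This changes $T^{-1}\operatorname{Tr}GAG^*A$ by at most $2b^{-2}$ times the fraction of days removed, so the cutoff can be sent to infinity at fixed $b$. Equation (A3) also holds for the original $\Sigma_0$, since restoring the outliers changes $G$ by a bounded matrix of rank $o(T)$.

Let $\chi\ge0$ be continuous and supported in $\mathcal J$. Uniformly in real $x,x'$, as $b\to0$,

$$\frac b\pi\operatorname{Re}\int\frac{\chi(E)\,dE}{(z-x)(\bar z-x')}=\chi(x)\frac{4b^2}{4b^2+(x-x')^2}+o(1). \tag{A4}$$

Indeed, replacing $\chi(E)$ by $\chi(x)$ costs $o(1)$ by the Cauchy–Schwarz inequality, and the remaining integral is a residue.

Expand $\operatorname{Tr}GAG^*A$ in a full eigenbasis of $\Gamma$ and apply Eq. (A4). The total error is $o(1)$ because $T^{-1}\operatorname{Tr}A^2\le1$. The main terms are nonnegative, so we may keep only the diagonal ones, for which $v_i^\top Av_i=|v_{i,S}|^2-c$. Now let $T\to\infty$ and then $b\to0$. Equations (A3) and (8), with dominated convergence, give

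$$\limsup_{T\to\infty}\frac1p\,\mathbb E\sum_i\chi(\lambda_i)\big(|v_{i,S}|^2-c\big)^2\lesssim\int\chi\,(\mu_I-c)^2\rho\,d\lambda .$$

By a fine partition of unity, the same bound holds when $c$ is a continuous function of $\lambda$ with values in $[0,1]$. Choose this function close to $\mu_I$ in $L^2(\rho)$, and then enlarge $\mathcal J$. ∎

### 2. Entries within a narrow group

For a unit vector $\psi\in\mathbb R^n$, let $\Delta(\psi)$ be the Wasserstein-1 distance between the empirical distribution of $\sqrt n\,\psi(t)$ and $\mathcal N(0,1)$. The function $\Delta$ is 1-Lipschitz, and it tends to zero in probability for uniform $\psi$. By Lévy's concentration inequality [15], there is an absolute constant $c_0>0$ such that, for uniform $\psi$, fixed $\gamma>0$ and large $n$,

$$\Pr(\Delta(\psi)>\gamma)\le2e^{-c_0\gamma^2n}. \tag{A5}$$

**Lemma 2.** *For each $\gamma\in(0,1/3)$ there is $\theta\in(0,\gamma)$ with the following property. If $I\subset[\varepsilon_*,(1+\theta)\varepsilon_*]$ for some $\varepsilon_*>0$, then, with probability tending to one, $\Delta(v_{i,S}/|v_{i,S}|)\le9\gamma$ for all but $\gamma p$ indices $i$.*

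*Proof.* Define $\delta$ by $\delta\ln(3/\gamma)=c_0\gamma^2/2$. Choose $\tau\in(0,1/2)$ with $3\|h\|_\infty\tau<\gamma q\delta$, and set $\theta=\gamma^2\tau$.

Write $C=C_0+XDX^\top$, where $X$ has columns $\xi_t$, $t\in S$, and $D=\operatorname{diag}(\varepsilon_t)_{t\in S}$. Almost surely, no $\lambda_i$ is an eigenvalue of $C_0$. Indeed, each positive eigenvalue $\lambda$ of $C_0$ is almost surely simple, so $\det(\lambda-C)$ is a nonzero polynomial in $X$. In particular $v_{i,S}\ne0$.

Away from the spectrum of $C_0$, define

$$F(\lambda)=X^\top(\lambda-C_0)^{-1}X,\qquad W=\frac{\varepsilon_*F-1}{\gamma\tau},\qquad Q=(1+iW)^{-1}.$$

Let $\psi_i$ be the unit vector along $D^{1/2}v_{i,S}$, that is, along $DX^\top u_i$. It lies within $\theta$ of $v_{i,S}/|v_{i,S}|$. The eigenvalue equation gives $F(\lambda_i)\psi_i=D^{-1}\psi_i$, whence

$$|\psi_i-Q(\lambda_i)\psi_i|\le|W(\lambda_i)\psi_i|\le\gamma. \tag{A6}$$

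Let $\mathcal E(\lambda)$ be the spectral subspace on which $|W(\lambda)|\le1/\gamma$. On its complement $\|Q\|\le\gamma$. Call $\lambda$ *good* if $\dim\mathcal E(\lambda)\le\delta n$.

*Most eigenvalues are good.* Let $\lambda_j(c)$ be the ordered eigenvalues of $C_c=C_0+cXX^\top$, which are nondecreasing in $c$. Put $c_\pm=\varepsilon_*/(1\mp\tau)$. The multiplicity of $\lambda$ in $C_c$ equals that of $1/c$ in $F(\lambda)$. Hence $\dim\mathcal E(\lambda)$ is the number of intervals $[\lambda_j(c_-),\lambda_j(c_+)]$ that contain $\lambda$. Their total logarithmic length is

$$\ln\frac{\det C_{c_+}}{\det C_{c_-}}=\int_{c_-}^{c_+}\operatorname{Tr}X^\top C_c^{-1}X\,dc\le n\ln\frac{c_+}{c_-}\le3n\tau .$$

The eigenvalue distribution function of $C$ converges uniformly in probability, since its limit is continuous. By Eq. (8), every interval of logarithmic length $l$ thus contains at most $T\|h\|_\infty l+o(T)$ eigenvalues of $C$. Therefore

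$$\sum_i\dim\mathcal E(\lambda_i)\le3\|h\|_\infty\tau nT+o(T^2).$$

By the choice of $\tau$, all but $\gamma p$ of the $\lambda_i$ are good, with probability tending to one.

*Polynomially many subspaces suffice.* Since $W'\le0$ and $Q'=-iQW'Q$,

$$\|Q'\|\le\operatorname{Tr}\big[-W'(1+W^2)^{-1}\big]=-\frac d{d\lambda}\operatorname{Tr}\arctan W .$$

The eigenvalues of $C_0$ cut the line into at most $p+1$ intervals, and on each of them the curve $Q(\lambda)$ has length at most $\pi n$. Divide these curves into $O(T^2)$ arcs of length at most $\gamma$. Select one good point in each arc that contains one. By Eq. (A6), each good $\lambda_i$ has a selected point $\lambda'$ with $|\psi_i-Q(\lambda')\psi_i|\le2\gamma$. Thus $\psi_i$ is within $3\gamma$ of $\mathcal E(\lambda')$, and within $6\gamma$ of a unit vector in that subspace.

*These subspaces are randomly oriented.* We may realize $X=\hat XO$, where $\hat X$ has the law of $X$ and $O$ is an independent Haar orthogonal matrix. Goodness and arc lengths do not depend on $O$, so the points can be selected using only $\hat X$ and $C_0$. Given these matrices, each selected subspace is a uniform rotation of a fixed one. Its unit sphere has a $\gamma$-net of at most $(3/\gamma)^{\delta n}=e^{c_0\gamma^2n/2}$ points.

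By Eq. (A5) and a union bound, with probability tending to one, $\Delta\le2\gamma$ on all these spheres. For good $\lambda_i$ we conclude that $\Delta(v_{i,S}/|v_{i,S}|)\le2\gamma+6\gamma+\theta\le9\gamma$. ∎

### 3. Proof of Theorem 1

Let $\phi$ be 1-Lipschitz with $|\phi|\le1$. Choose a compact range of $\varepsilon$ with $f$-mass at least $1-\gamma$. Divide it into finitely many intervals $I_k$ as in Lemma 2, with groups of days $S_k$ of sizes $n_k$. That lemma gives

$$\frac1p\sum_i\Big|\int\phi\,d\mathcal P_i-\sum_k\frac{n_k}T\,\mathbb E_Z\,\phi\Big(\sqrt{T/n_k}\;|v_{i,S_k}|\,Z\Big)\Big|\le12\gamma+o(1)$$

in probability. Indeed, the pairs $(i,k)$ that satisfy the bound of Lemma 2 contribute at most $9\gamma\sum_k\sqrt{n_k/T}\,|v_{i,S_k}|\le9\gamma$ for each $i$. The other pairs contribute at most $2\gamma$ on average, and the omitted days contribute at most $\gamma+o(1)$.

By Lemma 1, the sum over $k$ converges in empirical distribution, jointly with $\lambda_i$, to

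$$\sum_kf_k\,\mathbb E_Z\,\phi\Big(\sqrt{\mu_{I_k}(\lambda)/f_k}\;Z\Big),\qquad f_k=\int_{I_k}f .$$

For $\rho$-almost every $\lambda$, the function $\Phi(\lambda,\cdot)$ is continuous, so this expression tends to $\int\phi\,d\mathcal P_\lambda$ as $\gamma\to0$. The argument applies jointly to finitely many $\phi$. All $\mathcal P_i$ have second moment one and so lie in a fixed weakly compact set. The theorem follows. ∎

## Appendix B: Asymptotics of the resolvent

This appendix uses only (H1), (H2) and Eq. (5). The first equation in (5) reads $M=\mathcal M(\zeta)$, where

$$\mathcal M(\zeta)=\int\frac{h(\ell)\,d\ell}{e^{\zeta-\ell}-1},\qquad\mathcal M'(\zeta)=\int\frac{h'(\ell)\,d\ell}{e^{\zeta-\ell}-1}.$$

Both functions are bounded on the strip $0<\vartheta<\pi$ and tend to zero as $y\to+\infty$, uniformly in $\vartheta$. To see this, let $\varphi$ be $h$ or $h'$, which is integrable and Lipschitz and so vanishes at infinity. The kernel has modulus at most $1/|e^{y-\ell}-1|$. On $|\ell-y|\ge1$, dominated convergence applies directly. On $|\ell-y|<1$, it applies after subtracting $\varphi(y)$, and the integral of the kernel itself over this range is bounded uniformly in $\vartheta$.

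Put $\Psi=zw$. The second equation in (5) implies $|\Psi|\le\sigma_+|M|+qm_1$, so $zw$ is bounded. Hence $y\to\infty$ and $M\to0$ as $|z|\to\infty$ in the upper half-plane.

We next show that $\Psi\to qm_1$. Take $|z|$ so large that $|M|<qm_1/(12\sigma_+)$. If $|\Psi|\ge qm_1/4$, then $|\sigma M/\Psi|\le1/3$, and

$$\Psi=q\int\frac{\sigma\,\nu(d\sigma)}{1-\sigma M/\Psi} \tag{B1}$$

gives $|\Psi|\ge qm_1/2$. So $|\Psi|$ takes no value in $[qm_1/4,qm_1/2)$ in this connected region. Along the imaginary axis $\Psi\to qm_1$, because

$$\big|zT^{-1}\operatorname{Tr}\Sigma_0K-T^{-1}\operatorname{Tr}\Sigma_0\big|\le\frac{\sigma_+}T\sum_i\frac{\lambda_i}{|z-\lambda_i|}.$$

Thus $|\Psi|\ge qm_1/2$ throughout the region, and Eq. (B1) shows that $\Psi\to qm_1$ there.

By the implicit function theorem, $\ln\Psi=\mathcal L(M)$ for large $|z|$, where $\mathcal L$ is analytic near zero with real coefficients. Expanding Eq. (B1) gives $\mathcal L(M)=\ln(qm_1)+M/q_e+O(M^2)$. Since $z=\Psi e^\zeta$,

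$$\ln z=\zeta+\mathcal L(\mathcal M(\zeta)). \tag{B2}$$

The derivative of the last term tends to zero uniformly as $y\to\infty$. Hence $\ln z-\ln z'=[1+o(1)](\zeta-\zeta')$ when both points are large. It follows that $\zeta$ extends to large real $\lambda$ as a Lipschitz function of $\ln\lambda$, with $dy/d\ln\lambda\to1$. The imaginary part of Eq. (B2) on the real axis gives

$$\vartheta=[1+o(1)]\,J/q_e. \tag{B3}$$

On the other hand, Eq. (7) and the evenness of $\Pi_\vartheta$ imply

$$|J-(\pi-\vartheta)h(y)|\le\vartheta\int\frac{|h(y+x)+h(y-x)-2h(y)|}{4(\cosh x-1)}\,dx .$$

This inequality passes to the real axis by continuity. The integral tends to zero as $y\to\infty$ by dominated convergence, because $h$ and $h''$ are bounded and $h$ vanishes at infinity. Therefore $J=\pi h(y)+o(\vartheta)$. Combining this with Eq. (B3) gives $J\sim\pi h(y)$ and $\vartheta\sim\pi h(y)/q_e$, which completes the proof of Eq. (12).
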